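\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bias, optimal regularization and fluctuations\\ in the Cox model with Gaussian covariates}
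\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox regression overfits when the number $p$ of covariates is proportional to the sample size $N$. The replica analysis of Sheikh and Coolen predicts the resulting order parameters under $L_2$ regularization, and suggests numerically that a suitable regularization parameter $\eta$ restores unit slope between inferred and true coefficients. We prove and extend these predictions for Gaussian covariates and any fixed nonzero signal strength, without approximating the base hazard. For uncensored data we show that maximum likelihood inflates the slope at every ratio $\zeta=p/N\in(0,1)$, and that the replica equations admit an unbiasing $\eta$ for every $\zeta>0$ and every nonsingular covariance matrix. For identity covariance this $\eta$ tends to half of an explicit Fisher information as $\zeta\to0$, rather than to zero, and it decays as $\zeta^{-2}$ for $\zeta\to\infty$. We also prove a joint central limit theorem, centred at the replica values, for the order parameters, the Breslow estimator at a fixed time and the overfitting measure. It holds for all $\zeta,\eta>0$ and under independent censoring, provided the covariance spectrum has bounded mean and does not collapse to zero.
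\end{abstract}

\noindent{\it Keywords\/}: Cox proportional hazards, overfitting, ridge regularization, replica symmetry, maximum principle, central limit theorem

\section{Introduction}

The proportional hazards model \cite{cox} is the standard tool for relating event times to covariates. Its classical theory keeps the number $p$ of covariates fixed while the sample size $N$ grows. If instead $\zeta=p/N$ is of order one, the fitted model reproduces part of the noise in the data. A plot of inferred against true coefficients then shows a cloud of nonzero width $v$. In simulations of maximum likelihood (ML) regression its slope $\kappa$ exceeds one \cite{coolen}, as it does for logistic regression \cite{sur}.

Coolen et al \cite{coolen} computed $\kappa$ and $v$ by the replica method. Sheikh and Coolen \cite{sc} extended the calculation to maximum a posteriori (MAP) regression with the prior $\exp(-\eta p|\beta|^2)$ and correlated covariates. They obtained replica symmetric (RS) equations for the order parameters and for an overfitting measure $E$, assuming random true coefficients and a covariance spectrum of finite mean and width. After approximating the inferred cumulative hazard by a power of the true one, they solved numerically for the `optimal' $\eta$ at which $\kappa=1$. Later work treated censoring \cite{mmc}, other penalties \cite{mc} and unbiasing penalties for parametric models \cite{mjc}. These derivations are heuristic. To our knowledge, the inequality $\kappa>1$ for ML and the existence of an optimal $\eta$ rest on numerical evidence even within the RS theory.

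Rigorous work on hazard models in this regime has used the convex Gaussian min-max theorem \cite{gordon,toh}. Zhang et al \cite{zzy} applied it to the unpenalized partial likelihood, assuming the convergence of certain empirical processes. Massa \cite{massa} proved the RS equations for ridge regression with uncorrelated covariates and a hazard that is constant on a fixed number of intervals. Both give the order parameters to leading order. Fluctuations are known in related models whose loss is a sum over samples. Examples are the order parameters of the Gardner problem \cite{st}, and linear functionals of ridge M-estimators, standardized by their own mean and variance \cite{louart}.

This paper strengthens the theory of \cite{sc} in two directions, for Gaussian covariates and a fixed nonzero signal strength. Theorem \ref{th:clt} shows that the RS equations, with the exact equation for the hazard, locate the regression outcomes with no shift of order $N^{-1/2}$, and it gives the Gaussian fluctuations of that order. It allows independent censoring, $p>N$, deterministic true coefficients and covariance eigenvalues as large as order $p$, under condition (\ref{eq:ass}) below. Theorem \ref{th:bias} concerns the bias for uncensored data, the case studied in \cite{sc}. It shows that ML inflates the slope for all $\zeta\in(0,1)$ and that an optimal $\eta$ exists for all $\zeta>0$. For identity covariance it determines both ends of the curve of optimal values. The limit for $\zeta\to0$ is positive, contrary to the expectation stated in \cite{sc}.

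Theorem \ref{th:bias} rests on a maximum principle for the functional order parameter. For Theorem \ref{th:clt} we use Gordon's pair of Gaussian processes \cite{gordon} and an idea found in Panahi \cite{panahi}: interpolation between suitably matched Gaussian processes preserves the law of their zeros. The result in \cite{panahi} requires a unique nondegenerate zero along the whole interpolation, and leaves an extra Gaussian term in the original problem. We prove a localized version and remove the extra term by deconvolution.

\section{Variational analysis of regularized Cox regression}

\subsection{Model and observables}

The covariates $\z_1,\ldots,\z_N\in\R^p$ are independent centred Gaussian vectors with positive definite covariance $A$. Event times have cumulative hazard $\Lambda^0(t)\exp(\beta^0\cdot\z)$, where $\Lambda^0$ is continuous and increases from $0$ to $\infty$. Censoring times take values in $(0,\infty]$ and are independent of covariates and event times. We observe the smaller time $T_i$ and the event indicator $\Delta_i$, and assume $\E\Delta>0$. The function $\Lambda^0$, the censoring law and the signal strength $S=(\beta^0\cdot A\beta^0)^{1/2}>0$ are fixed. (Our $S$ is the $\tilde S$ of \cite{sc}.) Otherwise $p$, $A$, $\beta^0$ and $\eta$ may depend on $N$. Our condition on the design is
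\begin{equation}\label{eq:ass}
c\le\zeta\le C,\qquad p^{-1}\Tr A\le C,\qquad p^{-1}\Tr[A(1+A)^{-1}]\ge c .
\end{equation}
Throughout, $c$ and $C$ denote positive constants independent of $N$, which may change between occurrences.

Only the order of the $T_i$ matters, and ties occur only among censored times. We break these at random and change the time scale so that $T$ is uniform on $(0,1)$. Fix a time $t_*<1$. Put $y_i=\beta^0\cdot\z_i/S$, and attach to each sample an independent standard Gaussian variable $h_i$. Let $P$ be the law of $(y,h,T,\Delta)$ and $P_N$ the empirical measure. For $Q\in\{P,P_N\}$ and a risk score $\xi=\xi(y,h,T,\Delta)$ define
\begin{equation}\label{eq:defs}
\begin{aligned}
R(t)&=Q[\one_{T\ge t}\,\rme^\xi],& \Lambda(t)&=Q[\Delta\one_{T\le t}/R(T)],\\
\cL(\xi)&=Q[\Delta(\log R(T)-\xi)],\qquad& d&=\rme^\xi\Lambda(T),\qquad r=\Delta-d .
\end{aligned}
\end{equation}
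We write $\|\cdot\|_k$ for the norm of $L^k(Q)$, and $\bra\cdot,\cdot\ket$, $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. A subscript $N$ indicates $Q=P_N$, in which case functions are vectors in $\R^N$.

The MAP estimator $\hat\beta$ minimizes $\cL_N(\beta\cdot\z)+\eta\zeta|\beta|^2$, and the corresponding $\Lambda_N$ is the Breslow estimator $\hat\Lambda$. We study $O_N=(w_N,v_N,b_N,\hat\Lambda(t_*),E_N)$, where
\begin{gather*}
w_N=\beta^0\cdot A\hat\beta/S,\qquad v_N=(\hat\beta\cdot A\hat\beta-w_N^2)^{1/2},\qquad b_N=2\eta\zeta\,\beta^0\cdot\hat\beta/S,\\
E_N=\cL_N(\hat\beta\cdot\z)+\eta\zeta|\hat\beta|^2-\cL_N(Sy)-\eta\zeta|\beta^0|^2 .
\end{gather*}
As in \cite{sc}, $w_N/S$ and $v_N$ are the slope and the width of the cloud. The quantity $E_N$ is the partial likelihood form of their overfitting measure, and $b_N$ records the Euclidean overlap with $\beta^0$.

\subsection{The functional order parameter}

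Let $\cA\varphi(t)$ be the $Q$-average of $\varphi$ over $\{T\ge t\}$. By Hardy's inequality \cite{hlp}, the operator $\varphi\mapsto\cA\varphi(T)$ has norm at most $k/(k-1)$ on $L^k(Q)$, and its adjoint has norm at most $k$. Jensen's inequality gives $1/R(t)\le\cA\rme^{-\xi}(t)/Q(T\ge t)$. Hence $\Lambda(T)\le\cA^*\cA\rme^{-\xi}$, and for $k\ge2$
\begin{equation}\label{eq:hardy}
\|\Lambda(T)\|_k\le 2k\|\rme^{-\xi}\|_k .
\end{equation}
Likewise the risk set average $\pi_t(\varphi)=Q[\one_{T\ge t}\rme^\xi\varphi]/R(t)$ is bounded by $\cA(\rme^\xi|\varphi|)\,\cA\rme^{-\xi}$. Call $\xi$ \emph{tame} if all its exponential moments are finite. The above bounds allow us to differentiate $\cL$ under the integral along segments of tame functions. Its gradient is $-r$, and its Hessian $H$ satisfies
\begin{equation}\label{eq:H}
0\le\bra\varphi,H\varphi\ket=Q\big[\Delta\big(\pi_T(\varphi^2)-\pi_T(\varphi)^2\big)\big]\le Q[d\varphi^2].
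\end{equation}
By uniform integrability these expressions pass to the limit when $\xi$ and $\varphi$ converge in probability, with bounded exponential moments and bounded moments respectively.

To generate $\Lambda(t_*)$ we introduce a source $\epsilon\ge0$ and replace $R(t)$ by $R(t)+\epsilon\one_{t\le t_*}$ everywhere. All the above remains valid. Unless stated otherwise, $\epsilon=0$. For $a=(w,v,\tau,\epsilon)$ with $\tau>0$ put $x=wy+vh$ and
\begin{equation}\label{eq:M}
M(a)=\min_{\xi\ \rm tame}\Big\{\cL(\xi)+\frac1{2\tau}\|\xi-x\|^2\Big\}.
\end{equation}

\begin{lemma}\label{l:prox}
For $Q\in\{P,P_N\}$ the minimizer in (\ref{eq:M}) exists and is unique. It satisfies $\xi=x+\tau r$, or equivalently
\begin{equation}\label{eq:W}
\xi=x+\tau\Delta-W,\qquad W=\tau d=W_0\big(\tau\Lambda(T)\rme^{x+\tau\Delta}\big),
\end{equation}
with $W_0$ Lambert's function. Moreover $\xi\le x+\tau$ and $\|\rme^{-\xi}\|_k\le2\rme^{4k\tau}\|\rme^{-x}\|_k$ for all $k\ge2$.
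\end{lemma}

\begin{proof}
Start from $\xi_0=x+\tau\Delta$, and obtain $\xi_{j+1}$ by inserting into (\ref{eq:W}) the function $\Lambda_j$ that belongs to $\xi_j$. This map preserves order and $\xi_1\le\xi_0$, so the sequence decreases. Since $W\rme^{-\xi_{j+1}}=\tau\Lambda_j(T)$, separating $W\le4k\tau$ from $W>4k\tau$ gives
\[
\rme^{-\xi_{j+1}}\le\rme^{4k\tau-x}+\Lambda_j(T)/(4k).
\]
By (\ref{eq:hardy}) and induction, every $\xi_j$ obeys the stated bounds. The limit is therefore tame and solves (\ref{eq:W}). It is a stationary point of a strictly convex functional.
\end{proof}

For the minimizer with $Q=P$ define the influence function
\begin{equation}
m_a=\Delta(\log R(T)-\xi)+\rme^\xi\Lambda(T)+(\xi-x)^2/(2\tau).
\end{equation}
Let $m^0$ be the sum of the first two terms evaluated at $\xi=Sy$ and $\epsilon=0$, where $\Lambda=\Lambda^0$. The following is proved in Appendix A. Subscripts on $M$ other than $N$ denote derivatives.

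\begin{lemma}\label{l:M}
Uniformly for $a$ in compact subsets of $\R^2\times(0,\infty)\times[0,\infty)$:
\begin{itemize}
\item[(i)] $M$ is $C^2$, and $\nabla M=(-\E yr,\,-\E hr,\,-\frac12\E r^2,\,\Lambda(t_*))$. The same formula holds for $M_N$ with $P_N$ in place of $P$. The second derivatives of $M_N$ converge in probability to those of $M$, and its third derivatives are $O_P(1)$.
\item[(ii)] The function $m_a-\E m_a$ has right partial derivatives in $L^2(P)$, and it and they are continuous in $a$. The expansion $M_N-M=(P_N-P)m_a+o_P(N^{-1/2})$ holds, also for first derivatives. Similarly $\cL_N(Sy)-\cL(Sy)=(P_N-P)m^0+o_P(N^{-1/2})$.
\item[(iii)] At $\epsilon=0$, $M$ is convex in $(w,v,\tau)$ and even in $v$, with $M_{ww}>0$ and $\tau M_{\tau\tau}<\E r^2$.
\end{itemize}
\end{lemma}

\subsection{Conversion into a family of stationarity problems}

Put $\theta=A^{1/2}\beta$, $\e=A^{1/2}\beta^0/S$ and $D=2\eta\zeta A^{-1}$, and split $\theta=w\e+u$ with $u\perp\e$. The vector of risk scores is $X\theta=wy+Gu$, where $G:\e^\perp\to\R^N$ is a standard Gaussian matrix independent of the $(y_i,T_i,\Delta_i)$. For general $J=(G,\alpha,g,h)$ with $\alpha\in\R$, $g\in\e^\perp$ and $h\in\R^N$, let
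\[
F(u,r)=\bra r,Gu\ket+\alpha|u|\,\|r\|+\|r\|\,g\cdot u+|u|\bra h,r\ket .
\]
Its gradients are $\nabla_uF=N^{-1}G^{T}r+\|r\|g-\gamma u$ and $\nabla_rF=Gu+|u|h+\tau r$, where
\begin{equation}\label{eq:tg}
\tau=\frac{g\cdot u+\alpha|u|}{\|r\|},\qquad \gamma=-\frac{\bra h,r\ket+\alpha\|r\|}{|u|}.
\end{equation}
For $\Xi=(\theta,\xi)\in\R^p\times\R^N$, with $r$ computed from $\xi$ by (\ref{eq:defs}), define $V=(V_\theta,V_\xi)$ by
\begin{equation}\label{eq:V}
V_\theta=D\theta-\bra y,r\ket\e-\nabla_uF,\qquad V_\xi=\xi-wy-\nabla_rF .
\end{equation}
For $J=(G,0,0,0)$ the only zero of $V$ is the MAP solution $\hat\Xi$. Since $u\cdot\nabla_uF=\bra r,\nabla_rF\ket$, every zero obeys $\theta\cdot D\theta=\bra r,\xi\ket$. Thus $O_N=O(\hat\Xi)$, where
\[
O(\Xi)=\Big(w,\ |u|,\ \bra y,r\ket,\ \Lambda_N(t_*),\ \cL_N(\xi)+\tfrac12\bra r,\xi\ket-\cL_N(Sy)-\eta\zeta|\beta^0|^2\Big).
\]

\section{Replica symmetric theory and its fluctuations}

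\subsection{Saddle point equations}

For $q=(w,v,\tau,\mu,\gamma,\sigma)$ with $v,\tau,\gamma,\sigma>0$, put $\Gamma=(D+\gamma)^{-1}$ and
\begin{equation}\label{eq:Psi}
\Psi(q)=M(w,v,\tau)+\mu w-\tfrac12\gamma(w^2+v^2)+\tfrac12\tau\sigma^2-\tfrac12\mu^2\,\e\cdot\Gamma\e-\frac{\sigma^2}{2N}\Tr\Gamma .
\end{equation}
Integration by parts gives $-\tau\E hr=v\,\E[W/(1+W)]$, so $\nabla\Psi=0$ reads
\begin{equation}\label{eq:RS}
\begin{gathered}
\sigma^2=\E r^2,\qquad \tau\gamma=\E\frac{W}{1+W},\qquad b\equiv\mu-\gamma w=\E yr,\\
w=\mu\,\e\cdot\Gamma\e,\qquad\tau=\frac1N\Tr\Gamma,\qquad w^2+v^2=\mu^2\,\e\cdot\Gamma^2\e+\frac{\sigma^2}N\Tr\Gamma^2 .
\end{gathered}
\end{equation}
Without censoring, and with $\e\cdot\Gamma^k\e$ replaced by its self-averaging value $\Tr(A\Gamma^k)/\Tr A$, equations (\ref{eq:defs}), (\ref{eq:W}) and (\ref{eq:RS}) are those of \cite{sc} before the variational approximation. The correspondence is $\tilde u^2=\tau$, $\tilde g=\gamma/\zeta$ and $\tilde f=-\sigma^2/\zeta$.

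It helps to read (\ref{eq:RS}) as a vector equation, in the spirit of \cite{bk}. Let $D$ act on two copies of $\R^p$, with $\e$ in the first. Let $g_0$ lie in the second, with all coordinates equal to $N^{-1/2}$ in an eigenbasis of $D$. The second line of (\ref{eq:RS}) says that $\theta=\Gamma(\mu\e+\sigma g_0)$ has the form $w\e+u$ with $u\perp\e$, $|u|=v$ and $g_0\cdot\theta=\tau\sigma$. Consequently
\begin{equation}\label{eq:vec}
D\theta=b\e+\sigma g_0-\gamma u,\qquad \theta\cdot D\theta=bw+\tau\sigma^2-\gamma v^2=\E r\xi .
\end{equation}

\begin{lemma}\label{l:RS}
For every $\eta>0$ the equations (\ref{eq:RS}) have exactly one solution. If (\ref{eq:ass}) holds and $\eta$ stays in a compact subset of $(0,\infty)$, the solution stays in a compact subset of the domain of $\Psi$, and $(\nabla^2\Psi)^{-1}$ at the solution is bounded.
\end{lemma}

\begin{proof}
The numbers $\tau_j=N^{-1}\Tr(D+j)^{-1}$ satisfy $c\le\tau_1<\tau_0\le C$. By (\ref{eq:H}) the function $\cL(wy+vh)$ is strictly convex in $(w,v)$. It is stationary at $(S,0)$, since $\Delta-\rme^{Sy}\Lambda^0(T)$ has mean zero given $(y,h)$. The tangent planes of $\cL$ along the unit circle around $(S,0)$ therefore give, for all tame $\xi$ and all $(w,v)$,
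\begin{equation}\label{eq:coer}
\cL(\xi)\ge c(|w|+|v|)-C\|\xi-x\|-C .
\end{equation}

\emph{Existence.} Given $(\sigma,\tau)\in[0,\bar\sigma]\times[\tau_1,\tau_0]$, minimize the strongly convex function $\frac12\theta\cdot D\theta-\sigma g_0\cdot\theta+M(w,|u|,\tau)$. The minimizer obeys the first equation in (\ref{eq:vec}) with $b=-M_w$ and $\gamma=M_v/v$. This $\gamma$ extends continuously to $v=0$, and $0\le\gamma\le\E d=\E\Delta\le1$. By Brouwer's theorem the map $(\sigma,\tau)\mapsto(\min(\|r\|,\bar\sigma),N^{-1}\Tr\Gamma)$ has a fixed point. There $\sigma\le\|r\|$ and $\tau^2\sigma^2=(g_0\cdot\theta)^2\le\tau_0\,\theta\cdot D\theta$. By convexity and (\ref{eq:coer}),
\[
c\|r\|^2\le\theta\cdot D\theta+\tau(\|r\|^2-\sigma^2)=\E r\xi\le\cL(0)-\cL(\xi)\le C+C\|r\|-c|\theta| .
\]
Thus $\|r\|+|\theta|\le C$ independently of $\bar\sigma$, and $\sigma=\|r\|$ when $\bar\sigma$ is large. Continuity and positivity now give in turn $\sigma\ge c$, $v\ge\tau\sigma/|g_0|\ge c$, $\gamma\ge c$ and $|\mu|\le C$.

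\emph{Uniqueness.} Let $\delta$ denote the difference between two solutions. From (\ref{eq:vec}) and $\xi=x+\tau r$,
\[
\delta\theta\cdot D\delta\theta-\bra\delta r,\delta\xi\ket+(\tau+\tau')(\sigma\sigma'-\bra r,r'\ket)+(\gamma+\gamma')(vv'-u\cdot u')=0 .
\]
All four terms are nonnegative, so the solutions share $w$, $v$ and $\tau\sigma$. By Lemma \ref{l:M}(iii), $\tau^2\sigma^2=-2\tau^2M_\tau$ is strictly increasing in $\tau$. Hence they share $\tau$, which determines the rest.

\emph{Nondegeneracy.} Suppose that $\nabla^2\Psi\,\dot q\to0$ along a sequence with $|\dot q|=1$. Put $\dot a=(\dot w,\dot v,\dot\tau)$ and $\dot\theta=\Gamma(\dot\mu\e+\dot\sigma g_0-\dot\gamma\theta)$, and let $\dot u$ be the part of $\dot\theta$ orthogonal to $\e$. Up to $o(1)$,
\begin{gather*}
\nabla^2M\,\dot a=(\gamma\dot w+w\dot\gamma-\dot\mu,\ \gamma\dot v+v\dot\gamma,\ -\sigma\dot\sigma),\\
\e\cdot\dot\theta=\dot w,\qquad u\cdot\dot u=v\dot v,\qquad g_0\cdot\dot\theta=\sigma\dot\tau+\tau\dot\sigma .
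\end{gather*}
Inserting these into $\dot\theta\cdot(D+\gamma)\dot\theta$ gives
\[
(\dot a\cdot\nabla^2M\dot a-\tau\dot\sigma^2)+\dot\theta\cdot D\dot\theta+\gamma|\dot u-\dot vu/v|^2=o(1).
\]
By the Cauchy--Schwarz inequality $\sigma^2\dot\sigma^2\le M_{\tau\tau}\,\dot a\cdot\nabla^2M\dot a+o(1)$, and $M_{\tau\tau}\le\sigma^2/(\tau+c)$. Hence $\dot\sigma$, $\dot a\cdot\nabla^2M\dot a$, $\dot\theta\cdot D\dot\theta$ and $\dot u-\dot vu/v$ all tend to zero. Then $g_0\cdot\dot\theta\to0$. This forces $\dot\tau\to0$, and also $\dot v\to0$ because $g_0\cdot u=\tau\sigma\ge c$. Now $M_{ww}\ge c$ gives $\dot w\to0$, and the formula for $\nabla^2M\dot a$ gives $\dot\gamma,\dot\mu\to0$, a contradiction.
\end{proof}

\subsection{Gaussian fluctuations of the order parameters}\label{s:clt}

The RS prediction for $O_N$ is $O=(w,v,b,\Lambda(t_*),E)$, evaluated at the solution of (\ref{eq:RS}) for the given $N$, with $E=\Psi-\cL(Sy)-\eta\zeta|\beta^0|^2$. For two independent arguments $(q,\epsilon)$ and $(q',\epsilon')$ define
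\begin{equation}\label{eq:kernel}
\begin{aligned}
\mathcal C={}&\Cov(m_a-m^0,m_{a'}-m^0)+\mu\mu'\sigma\sigma'\big[\e\cdot\Gamma\Gamma'\e-(\e\cdot\Gamma\e)(\e\cdot\Gamma'\e)\big]\\
&+\frac{\sigma^2\sigma'^2}{2N}\Tr(\Gamma\Gamma')-vv'\sigma\sigma' .
\end{aligned}
\end{equation}
Regard $w$, $v$, $b=\mu-\gamma w$ and $\Lambda(t_*)=M_\epsilon$ as functions of $q$. With $\nabla$ the gradient in $q$, put
\[
\cD_o=-\nabla o\cdot(\nabla^2\Psi)^{-1}\nabla\quad(o=w,v,b),\qquad
\cD_\Lambda=\partial_\epsilon-\nabla M_\epsilon\cdot(\nabla^2\Psi)^{-1}\nabla,\qquad\cD_E=1 .
\]
Let $\Sigma_{oo'}=\cD_o\cD'_{o'}\mathcal C$, where $\cD'$ acts on the primed argument, and both arguments are then set to the solution of (\ref{eq:RS}) with zero source.

\begin{theorem}\label{th:clt}
Assume (\ref{eq:ass}) and let $\eta$ stay in a compact subset of $(0,\infty)$. Then $\Sigma$ is bounded, and for every $\kk\in\R^5$
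\[
\E\exp\big[\rmi\sqrt N\,\kk\cdot(O_N-O)\big]-\exp\big[-\tfrac12\kk\cdot\Sigma\kk\big]\to0\qquad(N\to\infty).
\]
Moreover $\Sigma_{EE}\ge c$, so that $N^{-1/2}$ is the exact order of $O_N-O$.
\end{theorem}

To prove this we first solve (\ref{eq:V}) for the auxiliary disorder $J=(0,s/\sqrt N,g,h)$. Here $s\in\R$ is fixed, $h$ is the Gaussian vector attached to the samples, and $g$ has independent $\mathcal N(0,1/N)$ coordinates in $\e^\perp$. Put
\[
\Psi_N=M_N+\mu w-\tfrac12\gamma(w^2+v^2)+\tfrac12\tau\sigma^2-\tfrac12(\mu\e+\sigma g)\cdot\Gamma(\mu\e+\sigma g)-sv\sigma/\sqrt N .
\]
Take $\theta=\Gamma(\mu\e+\sigma g)$ and let $\xi$ be the minimizer for $M_N$. The equations $\nabla\Psi_N=0$ are then $\e\cdot\theta=w$, $|u|=v$, $\|r\|=\sigma$, $\bra y,r\ket=\mu-\gamma w$ and (\ref{eq:tg}). So a critical point gives a zero $\Xi_s$ of $V$, at which $\Psi_N=\cL_N(\xi)+\frac12\theta\cdot D\theta$. By Lemma \ref{l:M},
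\[
\sqrt N(\Psi_N-\Psi)=\sqrt N\Big[(P_N-P)m_a-\mu\sigma\,\e\cdot\Gamma g-\frac{\sigma^2}2\Big(g\cdot\Gamma g-\frac{\Tr\Gamma}N\Big)\Big]-sv\sigma+o_P(1),
\]
and the same holds for first derivatives. Near the solution $q$ of (\ref{eq:RS}), the Hessian of $\Psi_N-\Psi$ is $o_P(1)$ and the third derivatives of $\Psi_N$ are $O_P(1)$. By Lemma \ref{l:RS} and the inverse function theorem, with probability tending to one $\Psi_N$ has a critical point $q-(\nabla^2\Psi)^{-1}\nabla\Psi_N(q)+o_P(N^{-1/2})$. Taylor expansion gives
\[
O(\Xi_s)-O=\cD\big[\Psi_N-\Psi-(P_N-P)m^0\big]+o_P(N^{-1/2}).
\]
The sample averages on the right satisfy Lindeberg's condition, since their centred summands range over a relatively compact subset of $L^2(P)$. The terms in $g$ are independent of them. These are linear and quadratic forms of bounded norm, and diagonalization shows that, after multiplication by $\sqrt N$, their cumulants beyond the second tend to zero. Together the covariances give the first three terms of (\ref{eq:kernel}).

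Next we localize. For a constant $K$ let
\[
\cK=\{\xi:P_N\cosh(200\xi)<K\},\qquad\cU=\{\Xi:\ \xi\in\cK,\ |\theta|<K,\ |u|>1/K,\ \|r\|>1/K\}.
\]
Let $\chi\in[0,1]$ be a product of fixed smooth cutoffs in $P_N\cosh(200\xi)$, $|\theta|^2$, $|u|^2$ and $\|r\|^2$, with compact support in $\cU$. By Lemmas \ref{l:prox} and \ref{l:RS} we can choose $K$ and $\chi$, independently of $s$, so that $\chi(\Xi_s)=1$ with probability tending to one. Put $\chi_\kk=\chi\exp[\rmi\sqrt N\kk\cdot(O(\Xi)-O)]$ and $\jj=\cD(v\sigma)$. We have shown that
\begin{equation}\label{eq:aux}
\E\chi_\kk(\Xi_s)=\exp\big[-\rmi s\,\kk\cdot\jj-\tfrac12\kk\cdot\Sigma\kk-\tfrac12(\kk\cdot\jj)^2\big]+o(1).
\end{equation}
The link with the MAP solution is established in Appendix B:

\begin{lemma}\label{l:comp}
For each $\kk$ there are functions $f_N:\R\to\mathbb C$, with $|f_N|\le1$ and with $|f_N'(s)|\le C$ for $|s|\le N^{1/4}$, such that for every fixed $s$ and standard Gaussian $Z$
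\[
\E f_N(s+Z)=\E\chi_\kk(\Xi_s)+o(1),\qquad f_N(0)=\E\chi_\kk(\hat\Xi)+o(1).
\]
\end{lemma}

Every subsequence has a further subsequence along which $\Sigma$ and $\jj$ converge and $f_N\to f$ locally uniformly. By (\ref{eq:aux}), $f$ has the same Gaussian convolution as $\exp[-\rmi s\kk\cdot\jj-\frac12\kk\cdot\Sigma\kk]$. Gaussian convolution is injective on bounded continuous functions, so the two are equal. Hence $\E\chi_\kk(\hat\Xi)-\exp[-\frac12\kk\cdot\Sigma\kk]\to0$. The case $\kk=0$ shows that $\chi(\hat\Xi)\to1$ in probability, so the cutoff may be dropped. This proves the limit in Theorem \ref{th:clt}.

\subsection{Variance of the overfitting measure}

It remains to bound $\Sigma_{EE}$ from below. Put $\omega=N^{-1}\Tr\Gamma^2$. Equations (\ref{eq:RS}) reduce (\ref{eq:kernel}) to
\begin{equation}
\Sigma_{EE}=\Var(m_a-m^0)-\tfrac12\sigma^4\omega ,
\end{equation}
and they imply $\sigma^2\omega\le v^2$ and $\gamma\omega\le\tau$. Derivatives in $h$ satisfy $\E(\partial_hm_a)^2=v^2\sigma^2$ and $\E(\partial_h^2m_a)^2\le v^4\gamma/\tau$. The Hermite expansion in $h$ and the Cauchy--Schwarz inequality give
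\[
\E\Var(m_a|y,T,\Delta)\ge\frac{[\E(\partial_hm_a)^2]^2}{\E(\partial_hm_a)^2+\E(\partial_h^2m_a)^2}\ge\frac{\sigma^4}{\sigma^2/v^2+\gamma/\tau}\ge\tfrac12\sigma^4\omega .
\]
So $\Sigma_{EE}\ge\Var\E[m_a-m^0|y,T,\Delta]$. Given an event at time $T$, the variable $y$ has a positive density on $\R$. As $y\to\infty$, $m^0$ grows exponentially, while the conditional mean of $m_a$ grows at most quadratically. The last variance is therefore positive. It is continuous in $a$, which completes the proof of Theorem \ref{th:clt}.

\section{Bias and optimal regularization}

From now on there is no censoring. Let $\kappa=w/S$ be the slope given by (\ref{eq:RS}). Following \cite{sc}, call $\eta^\star>0$ \emph{optimal} if it gives $\kappa=1$. The variable $z=Sy+\log\Lambda^0(T)$ has density $\exp(z-\rme^z)$ and is independent of $y$. Let $\varrho$ be the density of $z-Sy=\log\Lambda^0(T)$, and $n(t)$ the standard normal quantile function. We define two constants that depend only on $S$:
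\[
\mathcal I=\int\rmd s\,\frac{\varrho'(s)^2}{\varrho(s)},\qquad \mathcal J=\frac{(\E[y\,n(T)])^2}{S^2}.
\]
Both are positive, the second because $T$ decreases strictly with $y$ at fixed $z$.

\begin{theorem}\label{th:bias}
For uncensored data the following hold.
\begin{itemize}
\item[(a)] For all $N$, $p$, $A$ and $\beta^0$ an optimal $\eta^\star$ exists, and every optimal value obeys $\eta^\star<|A\beta^0|^2/(2\zeta S^4)$. At $\eta^\star$ the ratio $\Lambda/\Lambda^0$ is strictly increasing in $\Lambda^0$, and $\Lambda$ is not a multiple of a power of $\Lambda^0$.
\item[(b)] If (\ref{eq:ass}) holds and $|\beta^0|$ is bounded, there is $c>0$ such that $\kappa\ge1+c$ for all $\eta\le c$. If $|A\beta^0|$ is bounded too, then at any optimal $\eta^\star$ the variable $\sqrt N(w_N/S-1)$ is asymptotically Gaussian, with mean zero and variance $\Sigma_{ww}/S^2$.
\item[(c)] Let $\zeta$ stay in a compact subset of $(0,1)$, with $A$ arbitrary. There is $c>0$ such that, with probability tending to one, the ML estimator $(\eta=0)$ exists and has slope $w_N/S\ge1+c$.
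\item[(d)] If $A$ is the identity, any choice of optimal values satisfies
\[
\lim_{\zeta\to0}\eta^\star=\tfrac12\mathcal I,\qquad\lim_{\zeta\to\infty}\zeta^2\eta^\star=\tfrac12\mathcal J .
\]
\end{itemize}
\end{theorem}

For random coefficients, boundedness of $|A\beta^0|$ corresponds to the finite spectral width assumed in \cite{sc}. The rest of this section proves the theorem.

\subsection{A maximum principle for the inferred hazard}

Let $U(t)=\E[r\one_{T\le t}]$ and $\ell=\log\Lambda$. Since $R\,\rmd\Lambda=\rmd t$, Fubini's theorem gives $\E[d\one_{T>t}]=\Lambda(t)R(t)+1-t$. Hence
\begin{equation}\label{eq:U}
U=\Lambda R>0,\qquad\rmd\ell=\rmd t/U .
\end{equation}
In the variable $s=\log\Lambda^0(t)$, the local exponent $\rho=\rmd\ell/\rmd s$ therefore equals $\varrho/U$. The approximation of \cite{coolen,sc} takes $\rho$ to be constant.

\begin{lemma}\label{l:max}
Let $v\ge0$ and $\tau>0$. If $w=S$ then $\rho(s)>1$ for all $s$. If $w\le S$ then $\E yr>0$.
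\end{lemma}

\begin{proof}
Let $w=S$, and put $f(l)=\tau^{-1}\E W_0(\tau\rme^{\tau+l+vh})$, so that $0<f'<f$. Write $\E_s$ for the average over $z$ given $z-Sy=s$. Its density is proportional to $\exp[z-\rme^z-(z-s)^2/(2S^2)]$, so that
\begin{equation}\label{eq:cond}
\partial_s\E_s\varphi(z)=S^{-2}\Cov_s(\varphi(z),z),\qquad\varrho'=\varrho\,\E_s[1-\rme^z].
\end{equation}
With $\varphi_s(z)=\rme^z-f(\ell(s)-s+z)$ we obtain
\begin{equation}\label{eq:mp}
(U-\varrho)'=\varrho\,\E_s\varphi_s,\qquad\frac{\rmd}{\rmd s}\E_s\varphi_s=(1-\rho)\,\E_sf'+S^{-2}\Cov_s(\varphi_s,z).
\end{equation}
The function $U-\varrho$ tends to zero as $s\to\pm\infty$. If it were nonnegative somewhere, it would have a maximum at which $\rho\le1$ and $\E_s\varphi_s=0$. Since $f'<f$, the function $\rme^{-z}\varphi_s(z)$ is strictly increasing. So $\varphi_s$ changes sign exactly once, from negative to positive, and the covariance in (\ref{eq:mp}) is positive. Then $(U-\varrho)''>0$ at the maximum, which is impossible. Thus $U<\varrho$, that is, $\rho>1$.

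It follows that $\E[r|y,z]=1-f(\ell(z-Sy)+Sy)$ increases strictly with $y$, so $\E yr>0$. By convexity $\E yr=-M_w$ is nonincreasing in $w$, which covers $w<S$.
\end{proof}

\subsection{Existence of the optimal regularization parameter}

By (\ref{eq:U}) and integration by parts, $\E[r\ell(T)]=-1$. The boundary terms vanish because $U\le\|r\|\min(t,1-t)^{1/2}$, while $t/R(0)\le\Lambda(t)\le\E\Lambda(T)/(1-t)$. Since $\xi=\log d-\ell(T)$, equation (\ref{eq:vec}) becomes a sum rule for every solution of (\ref{eq:RS}):
\begin{equation}\label{eq:sum}
\theta\cdot D\theta+\E[(d-1)\log d]=1 .
\end{equation}
Both terms are positive. The first is thus less than one, so
\begin{equation}\label{eq:up}
w^2\le(\theta\cdot D\theta)(\e\cdot D^{-1}\e)<|A\beta^0|^2/(2\eta\zeta S^2).
\end{equation}
The second gives $\E|\log d|\le C$. Now $\gamma=\E[d/(1+\tau d)]$, and $\ell(T)+x=\log d-\tau r$ with $\E|r|\le2$. The $L^1$ distance from $x$ to the functions of $T$ is a norm in $(w,v)$. Uniformly over all solutions at the given $S$, we conclude that
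\begin{equation}\label{eq:apr}
\gamma\ge\frac c{1+\tau},\qquad|w|+v\le C(1+\tau),\qquad\tau\gamma\to1\ \ \text{as}\ \tau\to\infty .
\end{equation}

From (\ref{eq:RS}), $b=w[(\e\cdot\Gamma\e)^{-1}-\gamma]$. The bracket is positive, and by Jensen's inequality it is at most $\e\cdot D\e=2\eta\zeta|\beta^0|^2/S^2$. Lemma \ref{l:max} excludes $w\le0$, so $w$ and $b$ are positive.

Suppose that the first claim in (b) fails. Then there is a sequence of solutions with $\eta\to0$ and $\limsup w\le S$. Along it $b\le C\eta$ and $c\le\tau\le C/\eta$, so $b\to0$ and $\tau b\le C$. If $\tau$ is bounded along a subsequence, then so is $v$, and a limit point has $w\le S$ and $\E yr=0$. This contradicts Lemma \ref{l:max}.

Hence $\tau\to\infty$. Put $\bar r=\E[r|y,T]$. Since $\bar r$ is orthogonal to $h$ and $\E hr=-\gamma v$, we have $\sigma^2\ge\E\bar r^2+\gamma^2v^2$. Combining this with (\ref{eq:vec}), (\ref{eq:sum}) and (\ref{eq:apr}) gives
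\[
\E\bar r^2\le\frac{1+\gamma v^2(1-\tau\gamma)}\tau\le\frac1\tau+C(1-\tau\gamma)\to0 .
\]
So $U\to0$, and $\rho=\varrho/U\to\infty$ pointwise. Gaussian integration by parts in $y$, at fixed $z$ and $h$, yields
\[
\tau b=\E\Big[\frac W{1+W}\big(S\rho(z-Sy)-w\big)\Big].
\]
This step is legitimate because the integrand is bounded below. As $W=\tau d\to\infty$ in probability, we find $\tau b\to\infty$, again a contradiction. The first claim in (b) follows. Together with (\ref{eq:up}) it confines $\eta^\star$ to a compact subset of $(0,\infty)$, and Theorem \ref{th:clt} gives the second.

For one fixed choice of $(N,p,A,\beta^0)$ the conditions in (b) hold trivially. Thus $\kappa>1$ for small $\eta$, while $\kappa<1$ for $\eta\ge|A\beta^0|^2/(2\zeta S^4)$ by (\ref{eq:up}). By Lemma \ref{l:RS} and the implicit function theorem $\kappa$ is continuous in $\eta$, so $\eta^\star$ exists. At $\eta^\star$, Lemma \ref{l:max} shows that $\Lambda/\Lambda^0$ is strictly increasing. As $t\to0$ this ratio tends to $\E\rme^{Sy}/\E\rme^\xi\in(0,\infty)$. A power law would therefore have exponent one and a constant ratio, which is excluded. This proves (a).

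\subsection{The maximum likelihood limit}

For $\eta=0$ the law of $w_N$ does not depend on $A$, so let $A$ be the identity. With $\lambda=2\eta\zeta$, equations (\ref{eq:RS}) imply
\begin{equation}\label{eq:iso}
b=\lambda w,\qquad\tau(\lambda+\gamma)=\zeta,\qquad\zeta v^2=\tau^2\sigma^2 .
\end{equation}
Under the assumption of (c), $\tau\gamma<\zeta\le1-c$. By (\ref{eq:apr}), the solutions for $0<\eta\le1$ then lie in one compact subset of the domain of $\Psi$. So the constant $K$ of Section \ref{s:clt} can be chosen independently of $\eta$. For each fixed small $\eta$, with probability tending to one, the MAP solution $(\hat\theta,\hat\xi)$ lies in $\cU$, and by (b) it has $w_N\ge S+c$. All constants in this subsection are independent of $\eta$.

We use the following bound \cite{ds}. The singular values of a standard Gaussian $k\times l$ matrix with $k\ge l$ lie in
\begin{equation}\label{eq:ds}
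[\sqrt k-\sqrt l-t,\ \sqrt k+\sqrt l+t]\quad\text{with probability at least }1-2\rme^{-t^2/2}.
\end{equation}
Take $\varepsilon>0$ small. Apply (\ref{eq:ds}) to every set of at least $(1-3\varepsilon)N$ rows of $X$, after projecting out the constants, and use a union bound. With probability tending to one, for all $\theta\ne0$ and $l\in\R$, at least $3\varepsilon N$ entries of $X\theta-l$ exceed $c|\theta|$ in modulus. At least $\varepsilon N$ of these belong to samples that have $|\hat\xi_i|\le C$ and are not among the first $\varepsilon N$ to fail. At each of those first failure times, $\pi_T$ gives every such sample a weight of at least $c/N$. Therefore, with $\varphi=X\theta$ and $|\theta|\le1$,
\[
\cL_N(\hat\xi+\varphi)-\cL_N(\hat\xi)+\bra r,\varphi\ket=P_N\log\pi_T\big(\rme^{\varphi-\pi_T(\varphi)}\big)\ge c|\theta|^2 .
\]
Stationarity gives $|\bra r,\varphi\ket|=\lambda|\hat\theta\cdot\theta|\le C\eta|\theta|$. By convexity the ML estimator exists and lies within $C\eta$ of $\hat\theta$. Choosing $\eta$ small proves (c).

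\subsection{The limits of small and large $\zeta$}

Let $A$ be the identity and $w=S$. For $\zeta\to0$, equations (\ref{eq:apr}) and (\ref{eq:iso}) give $\tau\le C\zeta$ and $v\le C$. By Lemma \ref{l:prox} and (\ref{eq:hardy}), all moments of $r$ are bounded. Hence $v\to0$, $\xi\to Sy$, $r\to r^0=1-\rme^z$ and $\gamma\to1$. The residual of the risk score $x=Sy+vh$ is $1-\exp(z+vh-v^2/2)$, which is independent of $y$. Expanding along the segment from $x$ to $\xi=x+\tau r$ therefore gives $b/\tau\to-\bra y,Hr^0\ket$, with $H$ taken at $Sy$.

Under the corresponding $\pi_t$, the variable $y$ has the same law as it has given $T=t$. By the lack of memory of the exponential distribution, the mean of $r^0$ given $y$ under $\pi_t$ is $-\rme^{s+Sy}$. Hence (\ref{eq:H}) and (\ref{eq:cond}) give
\[
-\bra y,Hr^0\ket=\frac1S\int\rmd s\,\varrho(s)\Cov_s(z,\rme^z)=-S\int\rmd s\,\varrho\,(\log\varrho)''=S\mathcal I .
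\]
So $\lambda/\tau\to\mathcal I$ and $\tau/\zeta\to1$, which is the first limit in (d).

For $\zeta\to\infty$, (\ref{eq:sum}) gives $\lambda<S^{-2}$. Since $\tau\lambda>\zeta-1$, it follows that $\tau\to\infty$. From (\ref{eq:vec}) and (\ref{eq:iso}), $\tau\sigma^2<1+v^2/\tau=1+\tau\sigma^2/\zeta$. Thus $\sqrt\tau r$ is bounded in $L^2$ and $v^2/\tau\to0$. Consequently
\[
\sqrt\tau\,r+\ell(T)/\sqrt\tau=(\log d-x)/\sqrt\tau\to0\quad\text{in }L^1 .
\]
By Helly's theorem, along a subsequence the increasing functions $\ell/\sqrt\tau$ converge almost everywhere to some $\tilde n$. Then $\sqrt\tau r\to-\tilde n(T)$ in $L^{3/2}$, and $\sqrt\tau U$ converges uniformly to $\tilde U(t)=-\int_0^t\tilde n$. This function is concave and nonnegative, and vanishes at $0$ and $1$. It is not identically zero, since (\ref{eq:U}) would then make $\ell/\sqrt\tau$ locally unbounded. So $\tilde U>0$ on $(0,1)$, where $\tilde n'=1/\tilde U$ and $\tilde U'=-\tilde n$.

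It follows that $\tilde U\propto\exp(-\tilde n^2/2)$, so that $\tilde n$ ranges over all of $\R$. Then $\rmd t=\tilde U\rmd\tilde n$ identifies $\tilde n=n$. Hence $\sqrt\tau\,b\to S\sqrt{\mathcal J}$, or $\tau\lambda^2\to\mathcal J$. Since $\tau\lambda/\zeta\to1$, we obtain $2\zeta^2\eta^\star=\zeta\lambda\to\mathcal J$. This completes the proof of Theorem \ref{th:bias}.

\section{Discussion}

Correcting Cox regression for overfitting requires knowledge of the direction of the bias, of the amount of regularization that cancels it, and of the error that remains. For Gaussian covariates and uncensored data, Theorems \ref{th:clt} and \ref{th:bias} address all three. The ML slope is too large at every $\zeta\in(0,1)$. Under the conditions of Theorem \ref{th:bias}(b), a ridge penalty returns the slope to one, up to a centred Gaussian error of order $N^{-1/2}$. The same penalty does not repair the Breslow estimator, whose limit still grows too steeply at all times.

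The positive limit of $\eta^\star$ is compatible with the consistency of ML for $\zeta\to0$. The penalty per sample is $\eta\zeta|\beta|^2$, so the shrinkage and the bias that it must cancel are both of order $\zeta$. The Cram\'er--Rao inequality gives $\mathcal I\ge1/(S^2+\pi^2/6)$, so for $S=1$ the limit is at least $0.189$. For comparison, the optimal values tabulated in \cite{sc} rise from $0.031$ at $\zeta\approx2$ to $0.165$ at $\zeta=0.11$.

We have not proved that $\eta^\star$ is unique; the statements above apply to every optimal value. The maximum principle uses the absence of censoring, and the comparison argument uses Gaussian covariates. Removing either restriction is a natural next step. Finally, $\eta^\star$ and $\Sigma$ depend on the true model, and the effect of estimating them from data remains to be analysed.

\appendix

\section{The partial likelihood at finite sample size}

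\subsection{Curvature bounds}

Choose $t_0\in[t_*,1)$ with $P(\Delta=1,T\le t_0)>0$, and let $I_0=\{i:T_i>t_0\}$. For a small constant $\varepsilon_0$, to be fixed in Appendix B, define
\[
[\varphi]^2=\min\Big\{\frac1N\sum_{i\in I}(\varphi_i-l)^2:\ l\in\R,\ I\subset I_0,\ |I|\ge(1-\varepsilon_0)|I_0|\Big\}.
\]
The function $[\cdot]$ is homogeneous, and $1$-Lipschitz for $\|\cdot\|$. With probability tending to one, $|I_0|\ge cN$, at least $cN$ events precede $t_0$, $\|y\|_4\le C$ and $[y]\ge c$. The last bound follows from the Glivenko--Cantelli theorem, since the law of $y$ has no atoms. We call such data \emph{typical}.

For typical data, $\epsilon=0$ and $\xi$ in the convex set $\cK$,
\begin{equation}\label{eq:curv}
c[\varphi]^2\le\bra\varphi,H\varphi\ket\le C\min\big(\|\varphi\|_4^2,\ N^{1/100}\|\varphi\|^2\big).
\end{equation}
Indeed (\ref{eq:hardy}) gives $\|d\|_{100}\le C$, so the upper bounds follow from (\ref{eq:H}). For the lower bound, all but a fraction $\varepsilon_0$ of $I_0$ has $|\xi_i|\le C$. Each of these samples has weight at least $c/N$ under $\pi_t$ for all $t\le t_0$.

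\subsection{Proof of Lemma \ref{l:M}}

\emph{Values.} Write $Y\prec Y'$ if every moment of $|Y/Y'|$ is $O(N^\delta)$ for every $\delta>0$. This relation is preserved by products and by maxima over the samples. Let $\xi$ be the minimizer for $P$, and compute $R_N$ and $\Lambda_N$ from its values at the samples. Put $B=R_N/R-1$ and $t_N=1-N^{-9/10}$. Lemma \ref{l:prox} and H\"older's inequality give $R(t)\ge c(1-t)^{1+\delta}$ and $P[\one_{T\ge t}\rme^{k\xi}]\le C(1-t)^{1-\delta}$. By these bounds and (\ref{eq:hardy}), the values of $\rme^{\pm\xi}$, $\log R$, $\log R_N$, $\Lambda$ and $\Lambda_N$ at the samples are all $\prec1$. The times $T>t_N$ therefore contribute $\prec N^{-9/10}$ to the averages below.

Rosenthal's inequality bounds the $L^k$ norm of $(P_N-P)\varphi$ by $C(N^{-1/2}\|\varphi\|_2+N^{1/k-1}\|\varphi\|_k)$, with norms taken under $P$. For $t\le t_N$ and $j\ge1$ it gives
\[
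|B(t)|+\big|(P_N-P)[\Delta\one_{T\le t}/R(T)]\big|\prec(N(1-t))^{-1/2},\qquad P_N[\one_{T\le t}(1-T)^{-j}]\prec(1-t)^{1-j}.
\]
By conditioning on sample $i$, the same holds at $t=T_i\le t_N$. In particular $|B(T_i)|\le\frac12$ for all these $i$, outside an event whose probability is smaller than any power of $N$. This event is negligible, since all moments involved grow at most polynomially. Using $1/R_N-1/R=-B/(R(1+B))$ we obtain $(\Lambda_N-\Lambda)(T_i)\prec(N(1-T_i))^{-1/2}$.

The gradient at $\xi$ of the empirical objective in (\ref{eq:M}) is $\rme^\xi(\Lambda_N-\Lambda)(T)$, so its squared norm is $\prec N^{-9/10}$. By strong convexity, the same bound holds for the excess of this objective over $M_N$, and for the squared distance from $\xi$ to the empirical minimizer. Up to errors $\prec N^{-9/10}$, we also have
\[
P_N[\Delta\log(1+B(T))]=P_N[\Delta\one_{T\le t_N}B(T)]=(P_N-P)[\rme^\xi\Lambda(T)]+(P_N-P)^{\otimes2}\Omega,
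\]
with the two-sample kernel $\Omega=\Delta\one_{T\le t_N}\one_{T'\ge T}\,\rme^{\xi'}/R(T)$. For independent samples $\E\Omega^2\prec1$. For identical samples $\E\Omega\prec1$ and $\E\Omega^2\prec N$. Since $(P_N-P)^{\otimes2}$ centres both arguments, the last term has second moment $\prec N^{-2}$. Altogether,
\begin{equation}\label{eq:value}
\big(\E|M_N-M-(P_N-P)m_a|^2\big)^{1/2}\le CN^{-6/7}.
\end{equation}
The same computation with $\xi=Sy$ gives the expansion of $\cL_N(Sy)$.

\emph{Derivatives of $M_N$.} Let $\xi$ now be the empirical minimizer, and move $a$ along a line with unit velocity $\dot a$. Then
\[
\dot\xi=(1+\tau H)^{-1}(\dot x+\dot\tau r+\tau\dot\epsilon\,\partial_\epsilon r).
\]
The symmetric matrix $H$ has nonpositive off-diagonal entries and nonnegative row sums. So $(1+\tau H)^{-1}$ has nonnegative entries and row sums at most one, and it contracts every $L^k(P_N)$. Moreover $|\partial_\epsilon r|\le\rme^\xi L^2$, where $L=\max_{T_i\le t_*}1/R_N(T_i)$. By Jensen's inequality $L\le N^2P_N[\rme^{-\xi}]/\max(1,|I_0|)^2$.

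By stationarity, the first three derivatives of $M_N$ equal those of the objective along the straight line with direction $(\dot a,\dot\xi)$. Since $P_N[\Delta\pi_T(|\dot\xi|^3)]=P_N[d|\dot\xi|^3]$, they are bounded by a polynomial in $1/\tau$, $L$ and empirical moments of $|y|$, $|h|$ and $\rme^{\pm\xi}$. By Lemma \ref{l:prox}, their suprema over compact sets of $a$ have bounded moments.

The Arzel\`a--Ascoli theorem, applied to $\E M_N\to M$, now shows that $M$ has Lipschitz second derivatives. Finite differences show that the first and second derivatives of $M_N$ converge to those of $M$. The formula for $\nabla M_N$ is the envelope theorem. It passes to the limit because the distance between the two minimizers tends to zero. This proves (i).

\emph{Derivatives of $m_a$.} For a coordinate vector $\iota$ put $\nabla_\delta\varphi(a)=[4\varphi(a+\delta\iota)-\varphi(a+2\delta\iota)-3\varphi(a)]/(2\delta)$. If $\delta$ is of order $N^{-2/7}$, then (\ref{eq:value}) and the third derivative bound give
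\begin{equation}\label{eq:der}
\big(\E|\partial_\iota(M_N-M)-(P_N-P)\nabla_\delta m_a|^2\big)^{1/2}\le C\delta^2 .
\end{equation}
Let $\bar m_a=m_a-\E m_a$, and apply (\ref{eq:der}) with the same $N$ to $\delta$ and to $\delta'\in[\delta/2,\delta]$. Taking variances gives
\[
\|\nabla_\delta\bar m_a-\nabla_{\delta'}\bar m_a\|\le C\sqrt N\delta^2\le C\delta^{1/4}.
\]
So $\nabla_\delta\bar m_a$ converges in $L^2(P)$, locally uniformly in $a$. It equals twice the forward difference quotient at step $\delta$ minus the one at step $2\delta$. Iterating this relation shows that the forward quotients have the same limit. As $\delta^2=o(N^{-1/2})$, (\ref{eq:der}) gives the expansion of the derivatives. Finally (\ref{eq:value}) implies $\|\bar m_a-\bar m_{a'}\|\le C\sqrt N(|a-a'|+N^{-6/7})$ for all $N$. Hence $\bar m_a$ is continuous, and so are its derivatives, as uniform limits. This proves (ii).

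\emph{Convexity.} The objective in (\ref{eq:M}) is jointly convex in $(\xi,w,v,\tau)$, so $M$ is convex. It is even in $v$ by the symmetry of $h$. Also $r\ne0$, because $\E rT=\E[\Delta(T-\pi_T(T))]<0$. At finite $N$,
\[
\partial_w^2M_N=\min_\varphi\Big\{\bra\varphi,H\varphi\ket+\frac{\|\varphi-y\|^2}\tau\Big\},\qquad
\|r\|^2-\tau\partial_\tau^2M_N=\bra r,(1+\tau H)^{-1}r\ket\ge\frac{\|r\|^4}{\bra r,(1+\tau H)r\ket}.
\]
For large $K$ the minimizer lies in $\cK$ with probability tending to one. By (\ref{eq:curv}) and $[y]\ge c$, both expressions are then at least $c$. Letting $N\to\infty$ proves (iii).

\section{Comparison with the auxiliary problem}

Here we prove Lemma \ref{l:comp}. We condition on typical data $(y_i,T_i,\Delta_i)$, and set the functionals below to zero for other data. An event is called \emph{rare} if its probability is $O(\exp(-N^c))$. A \emph{polynomial} bound is one that is polynomial in $N$ and $|J|$.

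\subsection{The interpolation identity}

With $G$, $Z$, $g$ and $h$ independent and distributed as before, put
\[
J_\nu=\big(\sqrt\nu\,G,\ (s+\sqrt\nu\,Z)/\sqrt N,\ \sqrt{1-\nu}\,g,\ \sqrt{1-\nu}\,h\big),\qquad0\le\nu\le1 .
\]
If $\Phi$ and its first two derivatives are continuous and polynomially bounded, integration by parts gives
\begin{equation}\label{eq:interp}
\frac{\rmd}{\rmd\nu}\E\Phi(J_\nu)=\tfrac12\E\,\Box\Phi(J_\nu),\qquad\Box=\sum_j\varsigma_j\partial_j^2 .
\end{equation}
Here $\varsigma_j=1,\,1/N,\,-1/N,\,-1$ for the coordinates of $G$, $\alpha$, $g$, $h$ respectively. From now on these four letters denote the components of $J$.

Write $F=\sum_jJ_jF_j$ and $V=V_0+\sum_jJ_jV_j$. Then
\[
\sum_j\varsigma_jF_j(u,r)F_j(u',r')=\frac1N\big(|u||u'|-u\cdot u'\big)\big(\|r\|\|r'\|-\bra r,r'\ket\big)
\]
vanishes to fourth order on the diagonal. Let $V'$ and $V''$ denote derivatives in $\Xi$. It follows that $\sum_j\varsigma_jV_j\otimes V_j=0$ and $\sum_j\varsigma_jV_j\otimes V_j'=0$. A nondegenerate zero $\Xi(J)$ satisfies
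\[
\partial_j\Xi=-(V')^{-1}V_j,\qquad\partial_j^2\Xi=-(V')^{-1}\big(2V_j'\,\partial_j\Xi+V''[\partial_j\Xi,\partial_j\Xi]\big).
\]
Hence $\sum_j\varsigma_j\partial_j\Xi\otimes\partial_j\Xi=0$ and $\Box\Xi=0$, and therefore
\begin{equation}\label{eq:box}
\Box\,\chi_\kk(\Xi(J))=0 .
\end{equation}
This is the cancellation used in \cite{panahi}. What remains is to select a nondegenerate zero along the whole path.

\subsection{Stability estimates}

Take two pairs $(J^1,\Xi^1)$ and $(J^2,\Xi^2)$ with the same $G$ and $\alpha$, and with $\Xi^1,\Xi^2\in\cU$. Let $\delta$ denote their difference. Let $\tau_{ij}$ and $\gamma_{ij}$ be the values of (\ref{eq:tg}) at $(J^i,\Xi^j)$. Expanding (\ref{eq:V}) and using $u\cdot\nabla_uF=\bra r,\nabla_rF\ket$, one finds
\begin{equation}\label{eq:two}
\begin{aligned}
\delta\theta\cdot\delta V_\theta-\bra\delta r,\delta V_\xi\ket=\cE&+(\tau_{12}+\tau_{21})\|r_1\|\|r_2\|-(\tau_{11}+\tau_{22})\bra r_1,r_2\ket\\
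&+(\gamma_{12}+\gamma_{21})|u_1||u_2|-(\gamma_{11}+\gamma_{22})\,u_1\cdot u_2 ,
\end{aligned}
\end{equation}
where $\cE=\delta\theta\cdot D\delta\theta-\bra\delta r,\delta\xi\ket$. If $g$ is shared then $\tau_{ij}=\tau_{jj}$, and if $h$ is shared then $\gamma_{ij}=\gamma_{jj}$. Note also that $0\le\|r_1\|\|r_2\|-\bra r_1,r_2\ket\le\frac12\|\delta r\|^2$, and similarly for $u$. Since $\delta r=-\bar H\delta\xi$ with $\bar H$ an average of Hessians on $\cK$, (\ref{eq:curv}) gives
\begin{equation}\label{eq:energy}
\cE\ge\delta\theta\cdot D\delta\theta+c[\delta\xi]^2+cN^{-1/100}\|\delta r\|^2,\qquad|\bra\delta r,\varphi\ket|\le C\cE^{1/2}\|\varphi\|_4 .
\end{equation}

The penalty is weak along eigenvectors of $A$ with large eigenvalues, so we also need curvature from the design. Let $Y$ be a standard Gaussian $N\times l$ matrix and $\mathcal V\subset\R^N$ a fixed subspace, with $l,\dim\mathcal V\le c_0N$. If $c_0$ and $\varepsilon_0$ are small, then outside a rare event
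\begin{equation}\label{eq:gauss}
[Yx+\varphi]\ge c|x|\qquad\text{for all }x\in\R^l,\ \varphi\in\mathcal V .
\end{equation}
Indeed, for a single index set $I$, project the columns of $Y$ restricted to $I$ away from $\mathcal V$ and the constants, and apply (\ref{eq:ds}). The failure probability is $\rme^{-cN}$, with $c$ independent of $\varepsilon_0\le\frac12$. This beats the number of sets $I$ when $\varepsilon_0$ is small.

Let $\cT$ be spanned by the eigenvectors of $D$ with eigenvalues below a small constant. Since $\Tr D^{-1}\le CN$, we can arrange that
\begin{equation}\label{eq:top}
\dim\cT\le\tfrac12c_0N,\qquad{\rm dist}(\theta,\cT)^2\le C\,\theta\cdot D\theta,\qquad D\ge c/N .
\end{equation}

\subsection{The range $0\le\nu\le\nu_1=1-N^{-1/10}$}

Call $\Xi\in\cU$ \emph{admissible} for $J$ if $\tau>-N^{-1/20}$ and $\gamma>0$. For two admissible points with the same $J$, the right side of (\ref{eq:two}) is at least $\cE/2$, by (\ref{eq:energy}). With (\ref{eq:top}) this bounds $\delta\theta$ and $\delta r$ by a polynomial times $|\delta V|$, and the definition of $V_\xi$ then does the same for $\delta\xi$. So there is at most one admissible zero. It is nondegenerate, and its first two derivatives in $J$ are polynomially bounded.

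Let $\psi(\tau,\gamma)\in[0,1]$ be a smooth cutoff with polynomially bounded derivatives. We take its closed support inside the admissible range, and $\psi=1$ for $\tau\ge-\frac12N^{-1/20}$ and $\gamma\ge N^{-1/4}$. Let $\Phi_1(J)$ be the value of $\psi\chi_\kk$ at the admissible zero, or zero if there is none. This function is smooth because $\chi$ has compact support in $\cU$. By (\ref{eq:box}), $\Box\Phi_1=0$ unless there is an admissible zero with $\tau\le-\frac12N^{-1/20}$ or with $\gamma\le N^{-1/4}$. We show that both events are rare, uniformly in $\nu$. Outside a rare event $|\alpha|\le N^{-1/3}$, $|g|\le C$ and $\|X\theta\|\le C|\theta|$ for all $\theta$.

For the first event, fix $(G,\alpha,h)$ and draw $g$ twice independently. If the event occurs for both draws, (\ref{eq:two}) and (\ref{eq:energy}) give
\[
\tau_{12}+\tau_{21}\le\tau_{11}+\tau_{22}\le-N^{-1/20}.
\]
Given the second draw, however, $\tau_{12}$ is Gaussian with mean $O(N^{-1/3})$ and variance $O(1/N)$. The same holds for $\tau_{21}$ given the first. So the square of the conditional probability of the event is at most $2\exp(-cN^{9/10})$.

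For the second event, fix $(G,\alpha,g)$ and draw $h$ twice. Suppose that the event occurs for both draws. As before, $|\gamma_{12}|+|\gamma_{21}|\le N^{-1/4}$ outside a rare event, and then (\ref{eq:two}) gives $\cE\le CN^{-1/4}$. By (\ref{eq:energy}) and (\ref{eq:top}), each of $[\delta\xi]$, $\|\delta r\|$ and ${\rm dist}(\delta\theta,\cT)$ is $O(N^{-3/25})$. But
\[
\delta\xi=X\delta\theta+|u_1|h^1-|u_2|h^2+\tau_{11}\delta r+(\tau_{11}-\tau_{22})r_2,\qquad|\tau_{11}|\le C .
\]
Hence $[h^1+\varphi]\le CN^{-3/25}$ for some $\varphi\in X\cT+{\rm span}(h^2,r_2)$. This subspace is independent of $h^1$. By (\ref{eq:gauss}), outside a rare event the left side is at least $c\sqrt{1-\nu}\ge cN^{-1/20}$. So the second event is rare as well.

By (\ref{eq:interp}) and the polynomial bounds, $\E\Phi_1(J_{\nu_1})=\E\Phi_1(J_0)+o(1)$. With probability tending to one, $\Xi_s$ is admissible for $J_0$ and has $\psi=1$. Averaging over the data, we obtain
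\begin{equation}\label{eq:stage1}
\E\Phi_1(J_{\nu_1})=\E\chi_\kk(\Xi_s)+o(1).
\end{equation}

\subsection{The range $\nu_1\le\nu\le1$}

Call $J$ \emph{regular} if $|\alpha|+|g|+\|h\|\le CN^{-1/20}$ and
\[
\|X\theta\|\le C|\theta|,\qquad[X\theta]+(\theta\cdot D\theta)^{1/2}\ge c|\theta|\qquad\text{for all }\theta .
\]
For suitable constants, $J_\nu$ is regular outside a rare event. Indeed, for $\theta\in\cT$ we have $[X\theta]\ge c|u|$ by (\ref{eq:gauss}) with $\mathcal V={\rm span}(y)$, and $[X\theta]\ge c|w|-C|u|$ since $[y]\ge c$. General $\theta$ are covered by (\ref{eq:top}). With relaxed constants, regularity survives perturbations of $J$ of size $O(1/N)$. Mollification thus provides a cutoff $\psi_0(J)\in[0,1]$ with polynomially bounded derivatives, equal to one near the regular set and supported in the relaxed one. We take it to be a function of $G$ times a function of $(\alpha,g,h)$.

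For regular $J$, the terms of $\nabla F$ that involve $(\alpha,g,h)$ are Lipschitz in $(u,r)$ on $\cU$, with constant $CN^{-1/20}$. Take any two points of $\cU$. Regularity and the definition of $V_\xi$ give
\[
c|\delta\theta|\le C\cE^{1/2}+\|\delta V_\xi\|+CN^{-1/20}(|\delta\theta|+\|\delta r\|).
\]
The right side of (\ref{eq:two}) is at least $\cE-CN^{-1/20}(|\delta\theta|^2+\|\delta r\|^2)$. Using (\ref{eq:energy}), and writing $|\delta V|=|\delta V_\theta|+\|\delta V_\xi\|$, we conclude that
\begin{equation}\label{eq:reg}
|\delta\theta|+\|\delta\xi\|\le C(\cE^{1/2}+|\delta V|),\qquad\cE\le C\big(|\delta V|^2+|\bra\delta r,\delta V_\xi\ket|\big).
\end{equation}
So $\cU$ contains at most one zero, and it is nondegenerate with polynomial bounds. Let $\Phi_2(J)$ be the value of $\psi_0\chi_\kk$ at this zero, or zero if there is none. Then (\ref{eq:interp}) and (\ref{eq:box}) give $\E\Phi_2(J_1)=\E\Phi_2(J_{\nu_1})+o(1)$.

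For $\kk=0$ the right side of (\ref{eq:stage1}) tends to one. Thus, with probability tending to one, $J_{\nu_1}$ has an admissible zero, and $\psi\to1$ in probability there. For regular $J_{\nu_1}$ it is the only zero in $\cU$. Hence $\E|\Phi_1(J_{\nu_1})-\Phi_2(J_{\nu_1})|\to0$ for every $\kk$. Now put
\[
f_N(s)=\E\,\Phi_2(G,s/\sqrt N,0,0).
\]
We have shown that $\E f_N(s+Z)=\E\chi_\kk(\Xi_s)+o(1)$. At $s=0$ the only possible zero is $\hat\Xi$, so $f_N(0)=\E\chi_\kk(\hat\Xi)+o(1)$.

It remains to bound $f_N'$. For $|s|\le N^{1/4}$ the factor $\psi_0$ does not depend on $s$. Changing $\alpha$ by $\delta\alpha$ changes $V_\theta$ by $O(\delta\alpha)$, and $V_\xi$ by an $O(\delta\alpha)$ multiple of $r$. Since $\|r\|_4\le C$ on $\cK$, (\ref{eq:energy}) and (\ref{eq:reg}) show that the zero moves with $\cE^{1/2}+|\delta\theta|+\|\delta\xi\|\le C|\delta\alpha|$. By (\ref{eq:energy}) again, $\bra\delta r,\varphi\ket=O(\delta\alpha)$ for $\varphi=y,r,\xi$. Moreover $R_N(t_*)\ge c$ on $\cK$. So $O(\Xi)$, $|\theta|^2$, $|u|^2$ and $\|r\|^2$ have bounded derivatives in $\alpha$. The derivative of $P_N\cosh(200\xi)$ is at most $C\max_i|\partial_\alpha\xi_i|\le C\sqrt N$. Thus $|\partial_\alpha\chi_\kk|\le C\sqrt N$, and since $\alpha=s/\sqrt N$ we obtain $|f_N'|\le C$. This proves Lemma \ref{l:comp}.

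\end{document}
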